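# GradMetaNet Without the Exclusion Set: Universality on All Gradients with Constant-Factor Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that take gradients as input should respect permutations of neurons and datapoints, and this constraint could cost expressive power. Gelberg et al. proved that their GradMetaNet architecture is universal on compact sets avoiding an exclusion set, with no bound on model size. Gradients of ReLU networks can fall in that set with positive probability. We strengthen the theorem in two ways, without changing the architecture. (1) GradMetaNet is universal on a domain that contains the original one and every gradient set produced by backpropagation through an MLP. (2) If an unconstrained ReLU network with $S$ parameters approximates the target uniformly within $\varepsilon$, then a GradMetaNet with at most $8S+\mathrm{poly}(n)$ parameters does so within $\varepsilon+\delta$. Here $n$ is the input dimension, and the bound does not depend on $\delta>0$, the target, or the compact domain. We deduce the optimal approximation rate for Lipschitz targets and polynomial-size models for the damped natural gradient.

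## 1 Introduction

Learned optimizers, model editors and curvature estimators all compute functions of gradients. GradMetaNet [1] is an equivariant architecture for such functions, which reads the activations and backpropagated signals of a batch. Its main guarantee [1, Theorem 6.2] is universality on compact invariant sets disjoint from a set $\mathcal E$. This set consists of the inputs in which two neurons of one hidden layer have equal sums over the batch.

The guarantee leaves two gaps. The first concerns **coverage**. Although $\mathcal E$ has measure zero, gradients are not generic tensors. Two ReLU neurons of one layer that are inactive on the batch already put the input in $\mathcal E$, and this happens on an open set of weights and data. The second concerns **size**. The proof passes through orbit-separating polynomials, and it allows an easy target to require an enormous equivariant model.

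**Our approach.** We close both gaps using two observations.

1. **Backpropagation labels the datapoints.** The input and output neurons carry identifiers, and their features determine the rest of a datapoint's gradient. Datapoints that the architecture cannot distinguish are therefore exact duplicates.
2. **Weight sharing pays for continuity.** To run an unconstrained network we must put the input in a canonical form, which is a discontinuous operation. We let each scalar in the input choose its own rounding threshold, and prove that at least one choice avoids all discontinuities. All choices are evaluated with shared parameters, so two copies of the network suffice.

The resulting size bound also extends to arbitrary inputs, for every target that GradMetaNet can approximate at all.

## 2 Related Work

Exclusion sets appear in universality theorems for sets of symmetric elements [2], graph foundation models [3] and gradients [1]. For weight-space networks, Dayan et al. [4] need no exclusion set for functionals of the represented function, but do need one for general equivariant targets. Sarangi et al. [5] reconstruct analytic networks from hidden activations outside a null set of weights. Descriptions of approximable functions through separation power are well established [6, 7], and Theorem 5.2(a) is of this kind. It is also known that node identifiers make message passing universal [8]. In our setting the data supply the identifiers, and they may collide.

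Among quantitative results, the closest is that of Siegel et al. [9], who show that DeepSets and related models attain the unconstrained rates on Hölder classes. Our comparison holds for each individual target, with polynomial dependence on the dimension. Rosenbluth and Grohe [10] show that recurrent graph networks emulate algorithms invariant under color refinement, with polynomial overhead, on discrete features. We borrow their strategy of rebuilding an input from its colors, which goes back to Otto [11]. For real inputs, canonicalization is in general discontinuous [12], and a standard remedy is to combine several candidates, as in weighted frames [12] or shifted copies of a network [13]. The new step here is a deterministic choice of candidates that keeps the parameter overhead constant under uniform error.

## 3 Background

**Notation.** Fix an MLP with widths $d_0,\dots,d_L$, and number its $N$ neurons layer by layer. Inputs are tensors $X\in\Gamma_b[f]=\mathbb R^{b\times N\times f}$, of dimension $n=bNf$. Rows correspond to datapoints and columns to neurons. We call $X_{ij}\in\mathbb R^f$ an *entry* and its components *coordinates*.

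A *position* $p$ is either a non-input neuron, indexing a bias, or a pair of neurons in consecutive layers, indexing a weight. The parameter space $\Theta$ has one coordinate for each of the $P\le N^2$ positions. The group $G_b=S_b\times S_{d_1}\times\dots\times S_{d_{L-1}}$ acts on rows, neurons and positions, and on inputs by $(hX)_{hi,hj}=X_{ij}$. A map $\Phi$ into $\Theta$ is *equivariant* if $\Phi(hX)_{hp}=\Phi(X)_p$. Norms are maximum norms unless marked, and $\|\Phi\|_K=\sup_{X\in K}\|\Phi(X)\|$.

**Decomposed gradients.** Given parameters $\theta=(W_l,c_l)_l$ and a datapoint $x$, put $a^{(0)}=x$ and $u^{(l)}=W_la^{(l-1)}+c_l$. The activations are $a^{(l)}=\sigma(u^{(l)})$ in hidden layers and $a^{(L)}=u^{(L)}$. If $e$ is the gradient of the loss at the output, the signals are

$$g^{(L)}=e,\qquad g^{(l)}=\sigma'(u^{(l)})\odot W_{l+1}^\top g^{(l+1)}\quad(0<l<L),\qquad g^{(0)}=W_1^\top g^{(1)}.$$

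Any fixed convention for $\sigma'$ at kinks is allowed. We call $X\in\Gamma_b[2]$ *realizable* if, for one $\theta$ and some pairs $(x_i,e_i)$, row $i$ lists the activations and signals of $(x_i,e_i)$. Since the $e_i$ are arbitrary, this covers every loss.

**The architecture.** GradMetaNet first appends a positional encoding. This gives a distinct identifier to each hidden layer, each input neuron and each output neuron. Let $\iota(j)$ be the first neuron with the same identifier as $j$. Next come layers $L_{\Gamma_b}$ of the form

$$X_{ij}\mapsto M_1X_{ij}+M_2\sum_{i'}X_{i'j}+M_3\sum_{j'}X_{ij'}+M_4\sum_{i',j'}X_{i'j'}+c,$$

with pointwise nonlinearities. A layer $L_{\rm Pool}$ then sums out the batch, and DeepSets layers $L_\Gamma$ act on the neurons. Finally, $L_{\rm Prod}$ applies one MLP to the features of the two neurons of each weight, and another to the features of the neuron of each bias. As usual, all layers have biases.

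The *size* of a network is the number of nonzero entries in its parameter matrices plus the number of its biases, zero or not. A *plain network* is an ordinary ReLU MLP $F:\mathbb R^n\to\Theta$, with no symmetry constraint. Its depth is its number of affine layers, which is at most its size.

## 4 Colors of Decomposed Gradients

**Color refinement.** Give the rows and neurons of $X$ the initial colors $\rho^0_i=0$ and $\kappa^0_j=\iota(j)$. With double braces denoting multisets, define

$$\rho_i^{t+1}=\big(\rho_i^t,\{\!\{(X_{ij},\kappa_j^t)\}\!\}_{j}\big),\qquad \kappa_j^{t+1}=\big(\kappa_j^t,\{\!\{(X_{ij},\rho_i^t)\}\!\}_{i}\big).$$

An element $h\in G_b$ *preserves colors* from $X$ to $X'$ if $\rho^t_{hi}(X')=\rho^t_i(X)$ and $\kappa^t_{hj}(X')=\kappa^t_j(X)$ for all $i,j,t$. In that case we write $X\equiv X'$, and $(X,p)\equiv(X',hp)$ for each position $p$. Both are equivalence relations. We always have $(X,p)\equiv(hX,hp)$, and equivalent inputs have the same multiset of entries.

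**Definition 4.1.** An input is *resolved* if any two of its rows that have the same color in every round are equal.

The resolved inputs form a $G_b$-invariant set.

**Proposition 4.2.** *Every realizable input is resolved, and so is every input outside $\mathcal E$. If $X$ is resolved and $h$ preserves colors from $X$ to $X'$, then $X'=hX$.*

## 5 Theoretical Analysis

**Expressive power.** Our main result is the following. Throughout, $C$ is an absolute constant.

**Theorem 5.1.** *Let $K\subset\Gamma_b[f]$ be a compact $G_b$-invariant set of resolved inputs, and let $\Phi:K\to\Theta$ be continuous and equivariant.*

*(a) GradMetaNets with any fixed continuous non-polynomial nonlinearity approximate $\Phi$ uniformly on $K$.*

*(b) For every plain network $F$ of size $S$ and depth $D$, and every $\delta>0$, there is a ReLU GradMetaNet $\Psi$ with*

$$\|\Psi-\Phi\|_K\le\|F-\Phi\|_K+\delta,\qquad \mathrm{size}(\Psi)\le fS+2(f+1)D+Cn^C.\tag{1}$$

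By Proposition 4.2, part (a) contains the theorem of [1] and removes its exclusion set for realizable inputs. For gradients $f=2$, so the size is at most $2S+6D+Cn^C\le 8S+Cn^C$.

**Arbitrary inputs.** Universality fails on some sets of arbitrary tensors [1], but the size bound survives. Call $\Phi:K\to\Theta$ *consistent* if $\Phi(X)_p=\Phi(X')_{p'}$ whenever $X,X'\in K$ and $(X,p)\equiv(X',p')$. Call $K$ *saturated* if it is a union of $\equiv$-classes.

**Theorem 5.2.** *Let $K\subset\Gamma_b[f]$ be compact and let $\Phi:K\to\Theta$ be continuous.*

*(a) For any fixed continuous non-polynomial nonlinearity, $\Phi$ is a uniform limit of GradMetaNets if and only if it is consistent.*

*(b) If $K$ is saturated and $\Phi$ is consistent, the conclusion of Theorem 5.1(b) holds.*

**Families of gradients.** The next result needs no general-position assumption on weights or data.

**Corollary 5.3.** *(a) Let $\mathcal G$ be the set of realizable inputs with $\theta$, $x_i$ and $e_i$ in fixed bounded sets. Suppose that $\sigma$ is $C^1$, or that $\sigma$ is ReLU and the $x_i$ come from a finite dataset. Then Theorem 5.1 applies to $K=G_b\overline{\mathcal G}$.*

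*(b) Let $X$ be a random input that is almost surely realizable, for any $\sigma$. For every Borel equivariant $\Phi:\Gamma_b[2]\to\Theta$ and every $\varepsilon>0$, some GradMetaNet satisfies $\Pr(\|\Psi(X)-\Phi(X)\|>\varepsilon)<\varepsilon$.*

The finite dataset in (a) cannot be replaced by a bounded one (Appendix A.5).

**Approximation rates.** Inequality (1) transfers upper bounds for plain networks to GradMetaNet. We give two instances.

**Corollary 5.4.** *Fix $K$ as in Theorem 5.1, with nonempty interior. The least size of a ReLU GradMetaNet that suffices to approximate every 1-Lipschitz equivariant map on $K$ within $\varepsilon$ has exact order $\varepsilon^{-n/2}$ as $\varepsilon\to0$.*

The proof also shows that, for fixed $n$, the size bound in (1) cannot be replaced by $o(S)$.

Let $\nabla_i\in\Theta$ be the gradient encoded by row $i$, with weight blocks $g^{(l)}(a^{(l-1)})^\top$ and bias blocks $g^{(l)}$. The damped natural gradient is

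$$\Phi_{\rm nat}(X)=\Big(\lambda I+\frac1b\sum_i\nabla_i\nabla_i^\top\Big)^{-1}\frac1b\sum_i\nabla_i .$$

Its approximability outside $\mathcal E$, without a size bound, is shown in [1].

**Corollary 5.5.** *Let $K\subset[-R,R]^n$ be as in Theorem 5.1, with $f=2$ and $R\ge1$. For $\lambda\in(0,1]$ and $\varepsilon\in(0,1/2)$, some ReLU GradMetaNet of size polynomial in $n$, $R$, $1/\lambda$ and $\log(1/\varepsilon)$ approximates $\Phi_{\rm nat}$ on $K$ within $\varepsilon$.*

All proofs are in Appendix A.

## 6 Conclusion and Limitations

**Conclusion.** On compact sets of MLP gradients, GradMetaNet needs no exclusion set. Its symmetry constraints cost at most a constant factor in parameters, plus a term polynomial in the input dimension.

**Limitations and future work.** We bound the number of parameters but not their magnitude, and we make no claim about training. A forward pass of our model evaluates $F$ once per input coordinate, so the constant factor does not apply to running time. We have not optimized the additive polynomial or treated the transformer extension of [1].

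## A Theory

### A.1 Universal Approximation Results

We first derive the theorems from two statements, proved in A.2 and A.3. For a plain network $F$, put

$$V_\gamma(X,p)=\{F(Y)_q:\ (Y,q)\equiv(\tilde X,p)\text{ for some }\tilde X\text{ with }\|\tilde X-X\|\le\gamma\}.$$

**Proposition A.1.** *For every plain network $F$ and all $R,\gamma>0$, there is a ReLU GradMetaNet $\Psi$ obeying the size bound in (1) such that $\Psi(X)_p$ lies in the convex hull of $V_\gamma(X,p)$ for all $X\in[-R,R]^n$ and all $p$.*

**Lemma A.2.**

*(i) Applying one map $\phi:\mathbb R^f\to\mathbb R^f$ to all entries of $X$ and $X'$ preserves the relation $(X,p)\equiv(X',p')$.*

*(ii) For fixed $p,p'$, the set of pairs $(X,X')$ with $(X,p)\equiv(X',p')$ is closed.*

*(iii) Every GradMetaNet is consistent.*

**Proof of Theorem 5.2(b).** Let $\varepsilon=\|F-\Phi\|_K$. By Proposition A.1, it suffices to find $\gamma>0$ such that every element of $V_\gamma(X,p)$ is within $\varepsilon+\delta$ of $\Phi(X)_p$, for all $X\in K$ and all $p$.

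Suppose there is no such $\gamma$. After passing to a subsequence, we obtain fixed positions $p,q$ and inputs $X^k\in K$, $\tilde X^k$, $Y^k$ with

$$\|\tilde X^k-X^k\|\to0,\qquad (Y^k,q)\equiv(\tilde X^k,p),\qquad |F(Y^k)_q-\Phi(X^k)_p|>\varepsilon+\delta.$$

The $Y^k$ are bounded, because they have the same entries as the $\tilde X^k$. We may therefore assume that $X^k\to X\in K$ and $Y^k\to Y$. Lemma A.2(ii) gives $(Y,q)\equiv(X,p)$. Saturation gives $Y\in K$, and consistency gives $\Phi(Y)_q=\Phi(X)_p$. Hence $|F(Y)_q-\Phi(Y)_q|\ge\varepsilon+\delta$, a contradiction. ∎

**Proof of Theorem 5.2(a).** Necessity follows from Lemma A.2(iii).

Conversely, suppose that $\Phi$ is consistent, and let $K'$ consist of all inputs equivalent to a member of $K$. This set is saturated and bounded. It is closed by Lemma A.2(ii) and the compactness of $K$. For $X'\in K'$ and a position $p'$, choose $(X,p)\equiv(X',p')$ with $X\in K$, and put $\Phi'(X')_{p'}=\Phi(X)_p$. This is a well-defined consistent extension of $\Phi$.

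The extension is continuous. Indeed, if $Y^k\to Y$ in $K'$, then every subsequence has a further subsequence along which $(Y^k,p')\equiv(X^k,p)$, with $p$ fixed and $X^k\to X$ in $K$. By Lemma A.2(ii), along it we have $\Phi'(Y^k)_{p'}\to\Phi(X)_p=\Phi'(Y)_{p'}$.

One-hidden-layer networks with a continuous non-polynomial activation are dense in the continuous functions on any compact subset of Euclidean space [14]. Thus plain networks approximate $\Phi'$ on $K'$, and by (b) so do ReLU GradMetaNets. For another nonlinearity $\psi$, replace each ReLU by a sum $\sum_k c_k\psi(\alpha_kt+\beta_k)$ that approximates it on a neighborhood of its bounded input range. The affine maps are absorbed into the adjacent layers. By uniform continuity, the resulting models converge uniformly to the ReLU model. ∎

**Proof of Theorem 5.1.** Let $X\in K$ and $(X,p)\equiv(X',p')$. Proposition 4.2 gives $(X',p')=(hX,hp)$ for some $h\in G_b$. So the invariant set $K$ is saturated, and the equivariant map $\Phi$ is consistent. Apply Theorem 5.2. ∎

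### A.2 Proof of Proposition A.1

A *block* is a composition of $L_{\Gamma_b}$ layers with ReLUs between them. It is *small* if its size is bounded by a fixed polynomial in $n$. Its weights may depend on $F$, $R$ and $\gamma$.

All channels below are bounded, since inputs range over compact sets. We can therefore neutralize a ReLU by adding a large constant before it and compensating in the next bias. In particular, blocks can be composed, and carrying a channel through a layer costs one weight and one bias. Polynomially many small blocks, run in series or in parallel with all intermediate values retained, form a small block.

With $M_2=M_3=M_4=0$, a block applies an ordinary ReLU network at each entry. We call this a *local* computation. Minima, maxima and absolute values are local. So is any polynomial-time computation on bits, using the gates $1-u$ and $(u+v-1)_+$. Integers convert to bits exactly: the leading bit of an integer $0\le z<2^{\ell+1}$ is $(z-2^\ell+1)_+-(z-2^\ell)_+$.

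A small local block also computes $\iota(j)$. Choose, for each pair of distinct identifiers, a component where they differ. Take a linear form in these components that is injective on the identifiers, and interpolate piecewise linearly.

We use two lemmas, proved after the proposition. A *scope* is a row, a column, or the set of all entries.

**Lemma A.3.** *Fix one of the three kinds of scope. Suppose each entry holds the same number of reals, with $k$ in total in each scope. A block of size polynomial in $k$ gives each entry the exact sorted list of the reals in its scope.*

**Lemma A.4.** *A small block, given $Z\in\{1,\dots,n\}^{b\times N\times f}$ and $\iota$, gives every entry a copy of a tensor $Z^*$, and gives each entry of column $j$ a neuron $\nu_j$, such that*

$$(Z,p)\equiv(Z^*,\nu(p))\quad\text{for all }p.$$

*Here $\nu$ acts on each neuron of $p$. Even on non-integer inputs, the channels intended for $Z^*$ have the same values at all entries.*

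**Proof of Proposition A.1.** Put $\tau=\min\{R,\gamma/(4n)\}$ and $w=\tau^2/(4R)\le\tau/4$. By Lemma A.3, every entry can obtain the sorted coordinates $\xi_1\le\dots\le\xi_n$ of $X$, and hence the gaps $\Delta_a=\xi_{a+1}-\xi_a$.

*Step 1: some coordinate chooses a good threshold.* For $s\in[-R,R]$, define a threshold and a penalty by

$$\vartheta(s)=\tau(3+s/R)\in[2\tau,4\tau],\qquad \pi(X,s)=\sum_{a<n}\Big(2-\frac{|\Delta_a-\vartheta(s)|}{w}\Big)_+ .$$

Call $s$ *valid* if $\pi(X,s)\le1$. In that case $|\Delta_a-\vartheta(s)|\ge w$ for all $a$. We claim that

$$\pi(X,\xi_r)=0\quad\text{for some }r.\tag{2}$$

Say that gap $a$ *spoils* $s$ if $|\Delta_a-\vartheta(s)|<2w$. Such a gap exceeds $2\tau-2w>\tau$. If one gap spoils both $s$ and $s'$, then $|s-s'|<4wR/\tau=\tau$.

Let $m$ be the number of gaps exceeding $\tau$. They cut the sorted list into $m+1$ runs. Choose one coordinate from each run. These coordinates are pairwise more than $\tau$ apart, so each of the $m$ gaps spoils at most one of them. At least one is unspoiled, which proves (2).

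*Step 2: rounding at a given threshold.* Suppose all entries hold the same $s$. Let $\mathrm{cl}$ denote clipping to $[0,1]$. Each entry computes, for each of its coordinates $\xi$,

$$z(\xi)=\max\Big\{1,\ \max_{a<n}\,(a+1)\min\Big[\mathrm{cl}\Big(\frac{\Delta_a-\vartheta(s)}{w}\Big),\mathrm{cl}\Big(\frac{\xi-\xi_a}{\tau}\Big)\Big]\Big\}.$$

Assume that $s$ is valid, and call $a$ a *cut* if $\Delta_a>\vartheta(s)$. The first clipped term is the indicator of a cut. At a cut, either $\xi\le\xi_a$ or $\xi\ge\xi_{a+1}>\xi_a+\tau$, so the second term is the indicator of $\xi\ge\xi_{a+1}$. Thus $z(\xi)=a+1$ for the last cut below $\xi$, and $z(\xi)=1$ if there is none. It follows that

$$0\le\xi-\xi_{z(\xi)}\le4n\tau\le\gamma.$$

Apply Lemma A.4 to the tensor $Z$ of these labels. Then replace each coordinate $z$ of $Z^*$ by $\min_a(\xi_a+2R|z-a|)$, which equals $\xi_z$ for $z\in\{1,\dots,n\}$. Denote the result by $Y(X,s)$, and put $H(X,s)=F(Y(X,s))$. Write $\nu^{s}$ for the neuron map given by the lemma.

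The substitution $z\mapsto\xi_z$ turns $Z$ into a tensor within $\gamma$ of $X$. By Lemma A.2(i),

$$H(X,s)_{\nu^s(p)}\in V_\gamma(X,p)\quad\text{whenever $s$ is valid.}\tag{3}$$

For invalid $s$, the same small block still defines $Y(X,s)$, and by Lemma A.4 its value is the same at all entries. Both $Y$ and $H$ are computed by finite ReLU networks. They are therefore $\Lambda$-Lipschitz in $s\in[-R,R]$, for some $\Lambda$ independent of $X$.

*Step 3: evaluating $F$ with shared weights.* Run the block for $Y$ in parallel for $s=\xi_1,\dots,\xi_n$. Each entry now obtains $Y(X,\xi)$ for each of its own $f$ coordinates $\xi$, by applying McShane's formula [15] componentwise:

$$Y(X,\xi)=\min_r\big(Y(X,\xi_r)+\Lambda|\xi-\xi_r|\big).$$

This is exact. Every term is at least the left side by the Lipschitz bound, and a term with $\xi_r=\xi$ equals it. The whole computation so far is small.

Keep only these $f$ vectors, the entry $X_{ij}$ and the number $\iota(j)$. Apply $f$ local copies of $F$ to the vectors, while carrying the other $f+1$ channels. These $D$ layers have size at most $fS+2(f+1)D$. Each entry now holds $H(X,\xi)$ for its own coordinates.

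*Step 4: collecting the evaluations.* Recompute $\xi_1,\dots,\xi_n$. For each position $q$, sort the $n$ numbers $\Lambda\xi+H(X,\xi)_q$ over all entries. The function $s\mapsto\Lambda s+H(X,s)_q$ is nondecreasing, so the $r$-th number in sorted order is $\Lambda\xi_r+H(X,\xi_r)_q$. Subtracting $\Lambda\xi_r$ gives every entry the full table of values $H(X,\xi_r)_q$. Also compute $\pi(X,\xi_r)$ and $\nu_j^{\xi_r}$ for all $r$. This block is small.

*Step 5: readout.* Let $L_{\rm Pool}$ average over the batch, and let one $L_\Gamma$ layer carry the result. Choose $B>0$ with $\|H\|\le B$ on $[-R,R]^{n+1}$. The two MLPs of $L_{\rm Prod}$ compute, with polynomial size,

$$\Psi(X)_p=\min_{r,q}\Big[H(X,\xi_r)_q+3B\big(\pi(X,\xi_r)+\|\nu^{\xi_r}(p)-q\|_1\big)\Big].$$

Here $q$ ranges over positions of the same kind as $p$, viewed as integers or pairs of integers.

Take $r_0$ from (2) and $q_0=\nu^{\xi_{r_0}}(p)$. The corresponding term is $H(X,\xi_{r_0})_{q_0}\le B$. A term with invalid $\xi_r$ is at least $2B$, and so is a term with valid $\xi_r$ and $q\ne\nu^{\xi_r}(p)$. The minimum is therefore attained at a valid $\xi_r$ with $q=\nu^{\xi_r}(p)$. For this pair,

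$$H(X,\xi_r)_q\le\Psi(X)_p\le H(X,\xi_{r_0})_{q_0}.$$

Both ends lie in $V_\gamma(X,p)$ by (3). Apart from the $D$ layers of Step 3, the model has size at most $Cn^C$. ∎

**Proof of Lemma A.3.** We combine a variational formula for sums of order statistics [16] with a chord search in the style of [17]. Let $y_1\le\dots\le y_k$ be the numbers in a scope. Put $T_a=y_1+\dots+y_a$ and $\varphi(t)=\sum_r(t-y_r)_+$. If all entries of the scope hold $t$, then one ReLU and one summation give them $\varphi(t)$. For $0<a<k$,

$$at-\varphi(t)\le at-\sum_{r\le a}(t-y_r)=T_a,$$

with equality when $t\in[y_a,y_{a+1}]$.

We maintain numbers $U_a\le T_a$, held by all entries of the scope. Initially $U_0=0$, $U_k=\sum_ry_r$, and $U_a=-\varphi(0)$ otherwise. In each round, compute $t_{uv}=(U_v-U_u)/(v-u)$ for all $0\le u<v\le k$, and update

$$U_a\leftarrow\max\Big\{U_a,\ \max_{u<v}\big(at_{uv}-\varphi(t_{uv})\big)\Big\}\qquad(0<a<k).$$

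Call $a$ *exact* if $U_a=T_a$. The indices $0$ and $k$ are exact, and exact indices remain so. If some index is not exact, there are exact indices $u<v$ with $v-u\ge2$ and no exact index between them. Then $t_{uv}$ is the mean of $y_{u+1},\dots,y_v$. It lies in $[y_a,y_{a+1}]$ for some $u<a<v$, so this $a$ becomes exact. After $k-1$ rounds all indices are exact, and $y_a=U_a-U_{a-1}$. Each round has size polynomial in $k$. ∎

**Proof of Lemma A.4.** By encoding bit strings as integers, we can use Lemma A.3 to sort strings of polynomial length within any scope.

Start with ranks $\mu_i=1$ and $\nu_j=\iota(j)$. In one round, the *key* of row $i$ is $\mu_i$ followed by the sorted list of the pairs $(Z_{ij},\nu_j)$. Its new rank is one plus the number of rows with a lexicographically smaller key. Sorting within rows produces the keys. Sorting the keys within columns then lets each entry compute its row's rank. Columns are treated symmetrically.

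Rows or columns of equal rank form a *class*. To a class of rank $r$ and cardinality $m$, assign the interval $\{r,\dots,r+m-1\}$. These intervals partition the row indices, and likewise the column indices. Each round refines the classes and subdivides their intervals. In particular, a column class and its interval always have the same identifier.

After $b+N$ rounds no class splits further. Rows in one class then have the same multiset of pairs $(Z_{ij},\nu_j)$, and columns in one class have the same multiset of pairs $(Z_{ij},\mu_i)$. Now give every entry the sorted list of all triples $(\mu_i,\nu_j,Z_{ij})$. We compute $Z^*$ locally from this list alone, which proves the last assertion of the lemma.

Consider a row class of size $\alpha$ and a column class of size $\beta$. Suppose the value $z$ occurs $m_z$ times in their submatrix. It occurs equally often in each row, and equally often in each column, so $\mathrm{lcm}(\alpha,\beta)$ divides $m_z$. Let $d=\gcd(\alpha,\beta)$, and form the sorted word $\omega_0\dots\omega_{d-1}$ containing $m_z/\mathrm{lcm}(\alpha,\beta)$ copies of each $z$. On the product of the two intervals, set

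$$Z^*_{ij}=\omega_{(i+j)\bmod d}.$$

Each row of this submatrix has $m_z/\alpha$ copies of $z$ and each column has $m_z/\beta$, just as in $Z$. The construction takes polynomial time.

Assign the rows and columns of $Z^*$ to classes according to their intervals. By induction on $t$, the matching counts show that the round-$t$ color of a row or column, in either $Z$ or $Z^*$, depends only on its class. Hence every $h$ that maps each class bijectively onto its interval belongs to $G_b$ and preserves colors from $Z$ to $Z^*$. The two neurons of a weight lie in different layers, and so in different classes. For any position $p$ we can thus choose $h$ with $hp=\nu(p)$. ∎

### A.3 Properties of Colors

**Proof of Lemma A.2.** (i) By induction on $t$, the colors after applying $\phi$ are functions of the original colors, and these functions depend only on $\phi$ and $t$.

(ii) Let $(X^k,p)\equiv(Y^k,p')$, with $X^k\to X$ and $Y^k\to Y$. Two entries of the pair $(X,Y)$ that differ also differ in $(X^k,Y^k)$ for all large $k$. For one large $k$, a single map $\phi$ therefore sends every entry of $(X^k,Y^k)$ to the corresponding entry of $(X,Y)$. Apply (i).

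(iii) Suppose the features at entry $(i,j)$ are a fixed function of $(X_{ij},\rho_i^t,\kappa_j^t)$. This holds after the positional encoding with $t=0$. Their row sum is then a function of $\rho_i^{t+1}$, their column sum of $\kappa_j^{t+1}$, and their total sum of $\kappa_j^{t+2}$. So the property persists through $L_{\Gamma_b}$ layers with larger $t$, and after pooling the features of neuron $j$ are a function of some $\kappa_j^t$.

The color $\kappa_j^{t+2}$ contains a row color of round $t+1$, which determines the multiset of all neuron colors of round $t$. Hence $L_\Gamma$ layers also produce functions of neuron colors. Finally, $L_{\rm Prod}$ reads only the features of the neurons of $p$. ∎

**Proof of Proposition 4.2.** Input and output neurons have individual identifiers, so $\rho_i^1$ determines the entries of row $i$ at those neurons. For a realizable input these include $x_i$ and $e_i$. All rows share $\theta$, so rows with the same $(x_i,e_i)$ are equal.

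The color $\kappa_j^1$ determines $\iota(j)$ and $\sum_iX_{ij}$. If $X\notin\mathcal E$, these colors are therefore pairwise distinct, and rows with the same $\rho_i^2$ are equal.

For the last claim, replace $X'$ by $h^{-1}X'$, so that $h$ is the identity. Choose $t$ after which the partition of the rows of $X$ by color no longer changes. Fix $i,j$. Since $\kappa_j^{t+1}(X')=\kappa_j^{t+1}(X)$, there is a row $i'$ with $X_{i'j}=X'_{ij}$ and $\rho^t_{i'}(X)=\rho^t_i(X')=\rho^t_i(X)$. As $X$ is resolved, its rows $i$ and $i'$ are equal. Thus $X'_{ij}=X_{ij}$. ∎

### A.4 Proofs of the Corollaries

**Proof of Corollary 5.3.** (a) The set $\mathcal G$ is bounded, so it suffices to show that its closure consists of resolved inputs. If $\sigma$ is $C^1$, the input depends continuously on $(\theta,x_i,e_i)$. Every limit is then realizable, by passing to a convergent subsequence of these data.

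In the ReLU case, let $X^k\to X$ with $X^k\in\mathcal G$, and pass to a subsequence on which the $x_i$ are fixed. Suppose rows $i,i'$ of $X$ have the same color in round one. Then $x_i=x_{i'}$ and $e_i^k-e_{i'}^k\to0$. In $X^k$ the two rows have equal activations. Their signals are $J^ke_i^k$ and $J^ke_{i'}^k$ for a common matrix $J^k$, which is bounded in $k$. So the two rows of $X$ are equal.

(b) Whether an input is resolved depends only on which of its entries are equal, so the resolved inputs form a Borel set. By Lusin's theorem, this set contains a compact $K_0$ of probability greater than $1-\varepsilon$ on which $\Phi$ is continuous. By equivariance, $\Phi$ is continuous on each of the finitely many compact sets $hK_0$, and hence on their union. Apply Theorem 5.1(a) to this union. ∎

**Proof of Corollary 5.4.** Constants in this proof may depend on $K$ and the dimensions. For the upper bound, extend each coordinate of the target to a 1-Lipschitz function on a cube containing $K$ [15]. Such a function is approximated within $\varepsilon/2$ by a ReLU MLP with $O(\varepsilon^{-n/2})$ parameters [18]. Run these networks in parallel, and apply (1) with $\delta=\varepsilon/2$.

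For the lower bound we use the standard VC argument. The group $G_b$ acts faithfully and linearly, so $K$ contains a closed cube whose images under $G_b$ are pairwise disjoint. For small $\varepsilon$, choose $m=\Omega(\varepsilon^{-n})$ points $X^k$ in it such that all points of their orbits are $4\varepsilon$-separated. For any choice of signs, the function

$$X\mapsto\sum_k\pm\big(2\varepsilon-\mathrm{dist}(X,G_bX^k)\big)_+$$

is invariant and 1-Lipschitz. Place it in one output-layer bias, and set all other coordinates to zero. This gives an equivariant target. If size $s$ suffices for all these targets, then the signs of that output coordinate shatter the $m$ points.

Models of size at most $s$ have $2^{O(s\log s)}$ layouts and sparsity patterns. Each is evaluated with $O(s)$ arithmetic operations and comparisons. A class with $s$ real parameters that is evaluated with $t$ such operations has VC dimension $O(st)$ [19]. So each pattern has VC dimension at most $v=O(s^2)$. If $m\ge v$, Sauer's lemma gives $2^m\le2^{O(s\log s)}(\mathrm{e}m/v)^v$. In either case $m=O(s^2)$, and so $s=\Omega(\varepsilon^{-n/2})$. ∎

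**Proof of Corollary 5.5.** The map $\Phi_{\rm nat}$ is continuous and equivariant. Write its value as $v^*=A^{-1}\bar\nabla$, where $\bar\nabla$ is the mean gradient. Put $\beta=1+PR^4$ and $B=\beta/\lambda$. Since $\|\nabla_i\|_2^2\le PR^4$, the spectrum of $A$ lies in $[\lambda,\beta]$, and $\|v^*\|_2\le B$. The map

$$T(v)=v+(\bar\nabla-Av)/\beta$$

fixes $v^*$ and is a Euclidean contraction with factor at most $1-1/B$.

Each coordinate of $T$ is a sum of polynomially many monomials of degree at most five in $(X,v)$. A ReLU network of size polynomial in $\log(M/\eta)$ multiplies two numbers in $[-M,M]$ within $\eta$, for $M\ge1$ and $\eta<1/2$ [20, Proposition 3, after rescaling]. Hence a network of size polynomial in $n$ and $\log(B/\varepsilon)$ approximates $T$ within Euclidean error $\varepsilon/(2B)$, for $X\in[-R,R]^n$ and $\|v\|_2\le2B$.

Iterate this network from $v=0$. The distances $E_t$ to $v^*$ satisfy $E_0\le B$ and

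$$E_{t+1}\le(1-1/B)E_t+\varepsilon/(2B).$$

By induction $E_t\le B$, so the iterates stay in the permitted ball. After $\lceil B\log(4B/\varepsilon)\rceil$ steps, the error is at most $3\varepsilon/4$. Apply (1) with $\delta=\varepsilon/4$. ∎

### A.5 Importance of Compactness in Universality

Compactness in Theorem 5.1 cannot be weakened to boundedness, even for realizable inputs and polynomial targets. We show this by obtaining the kind of cycle obstruction used in [1] as a limit of ReLU gradients.

**Proposition A.5.** *For a ReLU MLP with widths $(4,4,1)$ and $b=4$, there are a bounded set $\mathcal G$ of realizable inputs and an equivariant polynomial $\Phi$ such that every GradMetaNet with a continuous nonlinearity has $\|\Psi-\Phi\|_{\mathcal G}\ge4$.*

**Proof.** Let $A\in\{0,1\}^{4\times4}$ have all row and column sums equal to two, and let $0<\eta\le1$. Take $x_i$ to be $\eta$ times the $i$-th unit vector, and take $e_i=1$. Use zero biases, $(W_1)_{ji}=\eta(2A_{ij}-1)$ and $W_2=(1,1,1,1)$. Let $\mathcal G$ consist of the resulting inputs.

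The hidden pre-activations are $\eta^2(2A_{ij}-1)$, so the matrix of hidden signals is $A$. As $\eta\to0$, all activations and all input-layer signals tend to zero. Denote the limit by $X_A$. By induction, the colors of $X_A$ are constant on rows and on hidden neurons, and no color depends on $A$. Lemma A.2(iii) shows that $\Psi(X_A)$ does not depend on $A$ either.

Let $\Phi$ have the value $\|\sum_i g_i^{(1)}(g_i^{(1)})^\top\|_{\rm Frob}^2$ at the output bias and zero elsewhere. At $X_A$ this value is $\|A^\top A\|_{\rm Frob}^2$. It equals $24$ when $A$ is the identity plus a cyclic shift, and $32$ when $A$ is block diagonal with two all-ones $2\times2$ blocks. So the error is at least $4$ at one of these two limits. By continuity, its supremum over $\mathcal G$ is at least $4$. ∎
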